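# The Worst Case of Sequential Linear Programming for the Product Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of iterations of the deterministic sequential linear programming algorithm for the Product Cut of Bresson, Laurent, Szlam and von Brecht. On every connected weighted graph with $n$ vertices it stops within $2n^2\log R/(1-\alpha)$ iterations, where $R$ is the number of clusters and $\alpha$ is the page-rank parameter. We then construct weighted graphs and initial partitions, with $R=2$, that nearly attain this bound. For large $n$ and $e^{-n^{1/7}}\le 1-\alpha\le\log^{-2}n$, the two bounds agree up to a factor polylogarithmic in $n/(1-\alpha)$. For each fixed $\alpha$ close enough to $1$, the construction forces $n^{2-O(1-\alpha)}$ iterations.

## 1 Introduction

Let $\mathcal G=(V,W)$ be a connected weighted graph on $n$ vertices, with random walk matrix $P$ and personalized page-rank matrix $\Omega=(1-\alpha)(I-\alpha P)^{-1}$, where $0<\alpha<1$. A partition $\mathcal P=(A_1,\dots,A_R)$ minimizes the *Product Cut* of [1] exactly when it maximizes

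$$\mathcal E(\mathcal P)=\sum_{r=1}^R e(\mathbf 1_{A_r}),\qquad e(f)=\Big\langle f,\log\frac{\Omega f}{\langle f,\mathbf 1\rangle}\Big\rangle,\qquad e(0)=0. \tag{1}$$

The authors of [1] prove that $e$ is convex, and they maximize (1) by sequential linear programming (SLP). They show that SLP terminates because there are finitely many partitions, which gives the bound $R^n$. They also report that it stops almost at once from a random start. We know of no later bound in either direction.

Write $T(n,\alpha)$ for the largest number of iterations of SLP with $R=2$, over all connected weighted graphs with at most $n$ vertices and all initial partitions. We prove that

$$\frac{c}{\log^{10}\frac{n}{1-\alpha}}\cdot\frac{n^2}{1-\alpha}\ \le\ T(n,\alpha)\ \le\ \frac{2n^2}{1-\alpha}. \tag{2}$$

The upper bound always holds. The lower bound holds, with an absolute constant $c>0$, when $n$ is large and $e^{-n^{1/7}}\le1-\alpha\le\log^{-2}n$. For fixed $\alpha$ close to $1$ we obtain the lower bound $n^{2-O(1-\alpha)}$. Thus no exponent below $2$ is valid for all fixed $\alpha$.

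This behavior separates SLP from its relatives. The $k$-means method [11], symmetric threshold networks [3] and local search for Max-Cut [9, 6] can all take exponentially many steps. For fixed $\alpha$, SLP cannot, whatever the edge weights, because each vertex is attracted to its current cluster. Such self-attraction is known to freeze kernel $k$-means [2] and graph threshold dynamics [10]. Here it makes every move gain a definite amount, so the classical energy argument [4] applies.

The same effect is the obstacle to a lower bound. As in [3, 6, 9, 11], we use gadgets that each make the next one move several times. Those constructions can afford to waste a constant fraction of their energy in every gadget, and this would cost us a power of $n$. Section 3 builds a tree of gadgets that wastes an arbitrarily small fraction. Section 4 realizes it in the page-rank matrix of an undirected graph.

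## 2 The Algorithm

We write $D=\mathrm{diag}(W\mathbf 1)$, $P=WD^{-1}$ and $|f|=\langle f,\mathbf 1\rangle$. Logarithms are natural, and operations on vectors act entrywise. The matrix $\Omega$ is positive and column stochastic, with diagonal entries at least $1-\alpha$. For nonzero $f\ge0$ the gradient of $e$ is

$$h(f)=\log\frac{\Omega f}{|f|}+\Omega^T\frac{f}{\Omega f}-\mathbf 1,\qquad\text{and}\qquad\langle h(f),f\rangle=e(f). \tag{3}$$

An iteration of SLP solves the linear program (14) of [1] exactly. That is, it sends all vertices $i$ simultaneously to clusters $r$ that maximize $h_i(\mathbf 1_{A_r})$. Ties are broken arbitrarily, and a cluster that becomes empty is discarded. A *move* is a change of cluster by one vertex, and we count only iterations that contain a move.

The graph enters our bounds through one parameter,

$$\Delta(\mathcal G)=\max_i(\Omega\mathbf 1)_i,$$

which is $n$ times the largest global page-rank. Since $\Omega$ is column stochastic and fixes the degree vector, $1\le\Delta(\mathcal G)\le\min(n,d_{\max}/d_{\min})$.

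**Theorem 1** *On a connected weighted graph, from any partition into $R$ sets, SLP makes at most $2n\Delta(\mathcal G)\log R/(1-\alpha)$ moves in total.*

The proof rewrites $e$ in the variable $u=\Omega f$, as in the convexity proofs for inverse M-matrices in [8, 7]. The new point is a lower bound on the remainder.

**Proof.** We first show that for $A\ne\emptyset$ and any $A'$,

$$e(\mathbf 1_{A'})-\langle h(\mathbf 1_A),\mathbf 1_{A'}\rangle\ \ge\ \frac{1-\alpha}{2}\sum_{i\in A'\setminus A}\frac1{(\Omega\mathbf 1_{A'})_i}. \tag{4}$$

We may assume $A'\neq\emptyset$. Put $f=\mathbf 1_A$, $f'=\mathbf 1_{A'}$, $u=\Omega f$, $u'=\Omega f'$ and $x=u'/u$. By (3), the left side of (4) equals

$$\langle f',\log x\rangle-\langle f,x\rangle+|f'|-|f'|\log(|f'|/|f|).$$

Let $\beta=\alpha/(1-\alpha)$. Then $f=u+\beta(u-Pu)$ and $|f|=|u|$, and likewise for $f'$. With $\mathrm{KL}(p\|q)=p\log(p/q)-p+q\ge0$, substitution gives

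$$\Big[\sum_j u_j'\log\frac{u_j'}{u_j}-|u'|\log\frac{|u'|}{|u|}\Big]+\sum_{i,j}\mathrm{KL}\big(\beta P_{ij}u_j'\,\big\|\,\beta P_{ij}u_jx_i\big).$$

The bracket is nonnegative by the log-sum inequality. Fix $i\in A'\setminus A$ and put $y=u_i'/(1-\alpha)$. Then $\beta(Pu')_i=y-1$ and $\beta(Pu)_ix_i=y$. By the log-sum inequality again, the terms with this $i$ add up to at least

$$\mathrm{KL}(y-1\|y)=\int_{y-1}^y\frac{t-y+1}{t}\,dt\ge\frac1{2y}.$$

This proves (4).

If an iteration takes $(A_r)$ to $(A_r')$, then $\sum_r\langle h(\mathbf 1_{A_r}),\mathbf 1_{A_r'}\rangle\ge\mathcal E(\mathcal P)$. So (4) shows that $\mathcal E$ increases by at least $(1-\alpha)/(2\Delta(\mathcal G))$ per move. Finally, every partition satisfies

$$e(\mathbf 1)\le\mathcal E(\mathcal P)\le e(\mathbf 1)+n\log R,$$

as in Theorem 1 of [1]. The left inequality follows from (4) with $A=V$. The right one follows from $\Omega\mathbf 1_{A_r}\le\Omega\mathbf 1$ and $\sum_r|A_r|\log|A_r|\ge n\log(n/R)$. $\square$

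### 2.1 Sharpness of the Bound

Our main result shows that the three factors $n$, $\Delta$ and $1/(1-\alpha)$ are needed simultaneously.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$, put $X=\Delta/(1-\alpha)$, and suppose that*

$$1-\alpha\le\varepsilon/C,\qquad C\varepsilon^{-6}\le\Delta\le n,\qquad\log X\le\varepsilon^2n/C.$$

*Then there is a connected weighted graph without loops, with at most $n$ vertices and $\Delta(\mathcal G)\le\Delta$, and a partition into two sets from which SLP takes at least*

$$C^{-1}\varepsilon^{10}\,n\,X^{1-2\varepsilon}$$

*iterations. No ties occur during the run.*

Take $\Delta=n$, with $n$ large. Three choices of $\varepsilon$ are of interest.

- The choice $\varepsilon=1/\log X$ gives (2).
- For fixed $\alpha\ge1-1/C$, the choice $\varepsilon=C(1-\alpha)$ gives $T(n,\alpha)\ge c_\alpha n^{2-2C(1-\alpha)}$ with $c_\alpha>0$.
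- The choice $\varepsilon=1/4$, with $\alpha$ determined by $\log X=n/(16C)$, gives $T(n,\alpha)\ge e^{\Omega(n)}$. So no polynomial bound holds uniformly in $\alpha$.

## 3 The Slow Network

A *network* consists of a finite set of bits, a symmetric matrix $J$ with zero diagonal, a vector $b$, and a *toll* $\phi_a>0$ for each bit $a$. For a state $x$ with entries $\pm1$, put

$$\Phi(x)=\tfrac12\langle x,Jx\rangle+\langle b,x\rangle,\qquad g_a(x)=-x_a(Jx+b)_a.$$

The *gain* $g_a(x)$ is half the increase in $\Phi$ caused by flipping $a$.

A *run* of length $T$ is a sequence of $T$ single flips such that:

- at each step, the flipped bit has gain exactly equal to its toll, and all other gains are nonpositive;
- in the final state, all gains are nonpositive.

For an integer $\Lambda\geq 1$, the network is *$\Lambda$-bounded* if every bit $a$ satisfies

$$\phi_a\le\Lambda,\qquad|b_a|\le\Lambda\phi_a,\qquad\sum_{a'}\frac{|J_{aa'}|}{\min(\phi_a,\phi_{a'})}\le\Lambda.$$

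**Theorem 3** *Let $0<\varepsilon\le1$ and $\rho=3(1+\varepsilon)$, and let $q\ge0$ and $K\ge1$ be integers. There is a $\lceil432/\varepsilon\rceil$-bounded network with at most $9\cdot3^q+6K$ bits and a run of length at least $3^{q+K}$, such that*

$$\min_a\phi_a\ge\rho^{-K},\qquad\sum_a\frac1{\phi_a}\le\frac{12}{\varepsilon}\,3^{\max(q,K)}(1+\varepsilon)^K.$$

**Proof.** *The weights.* Let $\lambda=6\rho/(\rho-3)$, so that $12\le\lambda\le12/\varepsilon$ and $\lambda/3=2+\lambda/\rho$. Define

$$\lambda_{2j}=(2-j/3)\lambda\quad(0\le j\le3),\qquad\lambda_{2j+1}=\lambda_{2j}-1-2\lambda/\rho\quad(0\le j\le2).$$

Thus $\lambda_0=2\lambda$ and $\lambda_6=\lambda$. All the $\lambda_t$ lie in $(0,2\lambda]$. Those of even index are at least $\lambda$, and so is $\lambda_1$. Moreover,

$$\lambda_{t-1}-\lambda_t=\begin{cases}1+\lambda_0/\rho,&t\text{ odd},\\ 1-\lambda_6/\rho,&t\text{ even}.\end{cases} \tag{5}$$

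*The units.* Take an ordered forest with levels $0,\dots,K$, in which level $k$ has $3^{\max(q-k,0)}$ *units*. A unit on level $k\ge1$ has three consecutive units of level $k-1$ as children if $k\le q$, and one child otherwise. The leaves form level $0$ and the roots form level $K$.

A non-root unit $v$ on level $k$ has six bits $x_1^v,\dots,x_6^v$, each with toll $\rho^{-k}$. A root has a single bit, denoted by both $x_1^v$ and $x_6^v$, with toll $\lambda\rho^{-K}$.

We extend the bits of each unit to a *string* by adding two end entries, which are affine functions of other bits. If $v$ has children $c_1,c_2,\dots$, set

$$x_0^v=\sum_j(-1)^{j-1}\big(x_1^{c_j}-x_3^{c_j}+x_5^{c_j}\big),\qquad x_7^v=\sum_j(-1)^{j-1}\big(x_2^{c_j}-x_4^{c_j}+x_6^{c_j}\big).$$

If $v$ is a leaf with preceding leaf $v'$ and following leaf $v''$, set $x_0^v=(1+x_6^{v'})/2$ and $x_7^v=x_1^{v''}$. For the first leaf set $x_0^v=1$, and for the last set $x_7^v=-1$.

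The function $\Phi$ is the sum of the following terms:

- $\sum_{t=0}^5\lambda_tx_t^vx_{t+1}^v$ for each leaf, and in addition $-\lambda_6x_6^v$ for the last leaf;
- $\rho^{-k}\sum_{t=0}^6\lambda_tx_t^vx_{t+1}^v$ for each unit on a level $0<k<K$;
- $\rho^{-K}(\lambda_0x_0^vx_1^v+\lambda_6x_6^vx_7^v)$ for each root.

Each bit interacts with at most $18$ others. Also $|J_{aa'}|\le2\lambda\min(\phi_a,\phi_{a'})$, $|b_a|\le2\lambda\phi_a$ and $\phi_a\le\lambda$. Since $36\lambda\le432/\varepsilon$, the network is bounded as claimed. The estimates on the bits and tolls follow by summing over levels, using $3^{\max(q-k,0)}\rho^k\le3^{\max(q,K)}(1+\varepsilon)^k$ for the last one.

*The schedule.* Define a procedure $\mathrm{Call}(v)$. If $v$ is a root, it flips the bit of $v$. Otherwise, for $j=1,2,3$ in turn, it flips $x^v_{2j-1}$, executes $\mathrm{Call}$ on the parent of $v$, and flips $x^v_{2j}$. Start with all bits equal to $-1$ and call the leaves from left to right. The roots are then flipped $3^{q+K}$ times in total. It remains to show that this schedule is a run.

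Each unit is called an odd number of times, and all its calls precede those of its right siblings. While $c_j$ is in use, therefore, its left siblings have all bits $+1$ and its right siblings have all bits $-1$. Their contributions to the end entries of the parent $v$ cancel. It follows that $x_0^v$ and $x_7^v$ take the values $\pm1$. The entry $x_0^v$ changes sign just before each call of $v$, the entry $x_7^v$ changes sign just after it, and they change at no other time.

So the entries of each non-leaf string change sign cyclically, from left to right. A leaf string equals $(0,-1,\dots,-1)$ until the leaf is reached, and its entries then turn to $+1$ from left to right. Apart from unreached leaves, every string is thus constant or has a single sign change, which we call its *wall*.

*The gains.* Let $v$ be a non-root unit on level $k$, with parent $p$. Using $\lambda_0=2\lambda_6$ in the case of leaves, the gain $g$ of $x_t^v$ satisfies

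$$\rho^kg=-x_t^v\big(\lambda_{t-1}x_{t-1}^v+\lambda_tx_{t+1}^v\big)+\tau.$$

Here $\tau$ comes from the term of $p$. It equals $\pm\lambda_0/\rho$ for odd $t$ and $\pm\lambda_6/\rho$ for even $t$, so $|\tau|\le2\lambda/3$. Suppose the flip would negate an end entry of $p$. Then $\tau$ is negative if that entry now agrees with its neighbor in the string of $p$, and positive otherwise.

A bit that agrees with both its neighbors has $\rho^kg\le-\lambda+2\lambda/3<0$. The same holds for the first bit of an unreached leaf, since $\lambda_1\ge\lambda$. The remaining bits lie next to a wall, say between positions $t$ and $t+1$. We apply (5) in two cases.

- *$t$ is even.* No call of $p$ is pending, so the string of $p$ is constant. If $t>0$, flipping $x_t^v$ back would negate $x_7^p$, so this bit has $\rho^kg=-(1-\lambda_6/\rho)-\lambda_6/\rho=-1$. If $t<6$, then $x^v_{t+1}$ is the next bit in the schedule. Its flip negates $x_0^p$, so it has $\rho^kg=(1+\lambda_0/\rho)-\lambda_0/\rho=1$.
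- *$t$ is odd.* The bit $x_t^v$ has $\rho^kg\le-(1+\lambda_0/\rho)+\lambda_0/\rho=-1$. Flipping $x_{t+1}^v$ would negate $x_7^p$. While $\mathrm{Call}(p)$ is unfinished we have $x_6^p=x_7^p$, so this bit has $\rho^kg=1-2\lambda_6/\rho<0$. Once the call has finished, this bit is next in the schedule and has $\rho^kg=1$.

A root has $\rho^Kg=\lambda$ when its wall precedes its bit, which is exactly when it is next in the schedule. Otherwise $\rho^Kg$ equals $-\lambda$ or $-3\lambda$.

Hence the next bit in the schedule always has gain equal to its toll, and every other gain is negative, including in the final state. $\square$

## 4 The Slow Graph

A single vertex cannot play the role of a bit, because its attraction to its own cluster is too strong. We therefore represent each bit by many vertices that move one at a time. The exact gains in a run ensure that each group finishes before the next one starts.

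**Theorem 4** *Suppose that a $\Lambda$-bounded network with $M$ bits has a run of length $T$. Put $L=12\Lambda$ and assume $1-\alpha\le1/(8L)$. Then there is a connected weighted graph without loops such that*

$$|V|\le60L^2M+48L^5(1-\alpha)\sum_a\frac1{\phi_a},\qquad\Delta(\mathcal G)\le11L+\frac{8L^4(1-\alpha)}{\min_a\phi_a},$$

*and a partition into two sets from which SLP takes exactly $LT$ iterations, without ties.*

**Proof.** *Step 1: a linear threshold iteration.* Replace each bit $a$ by $L$ *spins* $i=(a,t)$, $1\le t\le L$. Put

$$\gamma_i=\gamma_a=\tfrac12\big(1-\tfrac1{2L}\big)\phi_a\in[\phi_a/4,\phi_a/2].$$

Define a symmetric matrix $Q$ and a vector $\theta$ by

$$Q_{(a,t),(a',t')}=\begin{cases}J_{aa'}/L,&a\ne a',\\ \gamma_a(1+\delta_{tt'}),&a=a',\end{cases}\qquad\theta_{(a,t)}=b_a+\gamma_a(L+1-2t).$$

Boundedness of the network gives

$$\sum_j|Q_{ij}|\le2L\gamma_i,\qquad|\theta_i|\le2L\gamma_i. \tag{6}$$

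Consider a spin state $s$ in which the first $y_a$ spins of each bit $a$ are $+1$ and the rest are $-1$. Put $\bar x_a=2y_a/L-1$ and $F=J\bar x+b$. Then

$$(Qs+\theta)_{(a,t)}=\begin{cases}F_a-2\gamma_a(t-y_a),&t>y_a,\\ F_a+2\gamma_a(y_a-t+1),&t\le y_a.\end{cases} \tag{7}$$

Let $x$ and $x'$ be consecutive states of the run, differing in bit $a$. Suppose that $\bar x=x+(j/L)(x'-x)$ with $0\le j<L$. Since $J_{aa}=0$, we have $F_a=-x_a\phi_a$. Any other bit $a'$ has gain at most $0$ at $x$ and at most $\phi_{a'}$ at $x'$, so

$$-x_{a'}F_{a'}\le(1-1/L)\phi_{a'}.$$

Compare these values with $2\gamma=(1-\frac1{2L})\phi$ in (7). The map $s\mapsto\mathrm{sign}(Qs+\theta)$ changes exactly one spin, and it advances $j$ by one. It also fixes the final state of the run. So it runs for exactly $LT$ steps, and at every state visited,

$$|(Qs+\theta)_i|\ge\phi_a/(2L)\ge\gamma_i/L\qquad\text{for all }i=(a,t). \tag{8}$$

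*Step 2: the inverse of $Q$ is diagonally dominant.* Let $\Pi=\mathbf 1\mathbf 1^T/L$ be of size $L\times L$, and put $\Gamma_0=\mathrm{diag}(\gamma_a)$, $\Gamma=\Gamma_0\otimes I$ and $B=J\Gamma_0^{-1}/(L+1)$. Then

$$Q=\Gamma_0\otimes(I-\Pi)+(L+1)\big((I+B)\Gamma_0\big)\otimes\Pi.$$

The absolute row and column sums of $B$ are at most $4\Lambda/(L+1)\le1/3$. Those of $Z=(I+B)^{-1}-I$ are therefore at most $1/2$. Inverting on the ranges of $\Pi$ and $I-\Pi$ gives

$$Q^{-1}=\Gamma^{-1}(I-Y),\qquad Y=\frac{LI-Z}{L+1}\otimes\Pi,\qquad\|Y\|_1,\|Y\|_\infty\le1-\frac1{4L}. \tag{9}$$

Put $c=2Q^{-1}\theta$. By symmetry $c=2(I-Y^T)\Gamma^{-1}\theta$, so (6) gives $|c_i|\le8L$.

*Step 3: the graph.* Let $\eta=1/(2L^4)$ and $\kappa_i=(1-\alpha)/(\eta\gamma_i)$. Note that $\eta\gamma_i\le1/(48L^3)$. Choose $d_i\in[\kappa_i+9L,\kappa_i+10L]$ so that $N=\sum_i(d_i-1)/\alpha$ is an integer. Define a symmetric matrix $S$ by

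$$\mathrm{diag}(d)-\alpha S=\frac{1-\alpha}{\eta}\,Q^{-1}=\mathrm{diag}(\kappa)(I-Y).$$

By (9), $\alpha\sum_j|S_{ij}|\le d_i-\kappa_i/(4L)$. Also

$$(1-\alpha)d_i\le\frac{\kappa_i}{8L}+10L\eta\gamma_i\kappa_i\le\frac{\kappa_i}{4L}.$$

Hence $r_i=\frac12\big(d_i-\sum_j|S_{ij}|\big)$ is nonnegative.

We remove the signs of $S$ by Gremban's doubling [5]. The *core* has vertices $(i,p)$, with $p=\pm1$, and weights

$$w_{(i,p),(j,p')}=\max(pp'S_{ij},0)+\delta_{ij}r_i.$$

The vertex $(i,p)$ has degree $d_i$ in the core. For a vector $\xi$ on the spins, write $\tilde\xi(i,p)=p\xi_i$. The weight matrix $W_c$ of the core maps $\tilde\xi$ to $\widetilde{S\xi}$. Its page-rank matrix $\Omega_c=(1-\alpha)D_c(D_c-\alpha W_c)^{-1}$ therefore satisfies

$$\Omega_c\,d=d,\qquad\Omega_c\,\tilde\xi=\eta\,d\cdot\widetilde{Q\xi},\qquad\Omega_c^T\,\tilde\xi=\eta\,\widetilde{Q(d\cdot\xi)}. \tag{10}$$

Next define a positive probability vector on the core by

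$$\nu(i,p)=\frac{d_i-1+pc_i}{2\alpha N}.$$

For a small $\delta>0$, add $N$ *positive anchors*, each joined to every $(i,p)$ with weight $\delta\nu(i,p)$. Add also $N$ *negative anchors*, each joined to every $(i,p)$ with weight $\delta\nu(i,-p)$. The resulting graph is connected.

A spin state $s$ determines a partition $(A_+,A_-)$. The set $A_+$ contains the positive anchors and the core vertices with $ps_i=1$. Note that $|A_+|=|A_-|$.

*Step 4: SLP follows the threshold iteration.* As $\delta\to0$, the random walk converges to a chain that never enters an anchor, and that leaves an anchor $j$ according to a distribution $\nu^j$, equal to $\nu$ or its mirror image. Thus $\Omega$ converges to the page-rank matrix $\Omega_0$ of this chain. We have $\Omega_0f=(1-\alpha)f$ on the anchors, and

$$\Omega_0f=\Omega_c\Big(f|_{\rm core}+\alpha\sum_{j\text{ anchor}}f_j\nu^j\Big)\qquad\text{on the core.}$$

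The argument of $\Omega_c$ equals $d$ for $f=\mathbf 1$, and it equals $\widetilde{s+c}$ for $f=\mathbf 1_{A_+}-\mathbf 1_{A_-}$. By (10),

$$(\Omega_0\mathbf 1_{A_\pm})(i,p)=\tfrac12d_i(1\pm p\zeta_i),\qquad\text{where }\ \zeta=\eta(Qs+2\theta).$$

By (6), $|\zeta_i|\le6L\eta\gamma_i\le\zeta_*$, where $\zeta_*=1/(8L^2)$.

Consider first an anchor. The logarithm in (3) stays bounded for its own cluster and tends to $-\infty$ for the other. The second term in (3) always lies in $[0,1/(1-\alpha)]$. So anchors do not move when $\delta$ is small.

At a core vertex, the anchors contribute nothing to the second term of (3) in the limit, and the cluster sizes cancel. Using (10) again,

$$\lim_{\delta\to0}\tfrac12\big(h(\mathbf 1_{A_+})-h(\mathbf 1_{A_-})\big)(i,p)=p\Big[\operatorname{artanh}\zeta_i+\eta\sum_jQ_{ij}\frac{s_j}{1+s_j\zeta_j}\Big].$$

The bracket differs from $\zeta_i+\eta(Qs)_i=2\eta(Qs+\theta)_i$ by at most

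$$\zeta_*|\zeta_i|+2\zeta_*\eta\sum_j|Q_{ij}|\ \le\ 10L\zeta_*\eta\gamma_i\ <\ 2\eta\gamma_i/L.$$

By (8), the bracket is nonzero and has the sign of $(Qs+\theta)_i$. Only finitely many states are visited. Hence, for all small $\delta$, SLP reproduces the iteration of Step 1 without ties.

*Step 5: size and loops.* The graph has

$$2LM+2N\le3\sum_id_i\le30L^2M+24L^5(1-\alpha)\sum_a\frac1{\phi_a}$$

vertices. As $\delta\to0$, the parameter $\Delta(\mathcal G)$ tends to $\max_id_i\le10L+8L^4(1-\alpha)/\min_a\phi_a$.

If the graph has loops, take two copies of it. Replace the loops at the two copies of a vertex by one edge of the same weight between them. The new graph is connected and has no loops. Both $\Omega$ and $\Omega^T$ act as before on functions that agree on the two copies. So $\Delta(\mathcal G)$ is unchanged, and both gradients shift by the same constant $-\log2$. SLP therefore performs the same run on both copies. $\square$

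With Theorems 3 and 4 established, only the choice of parameters remains.

**Proof of Theorem 2.** Fix a small absolute constant $\sigma>0$, and then take $C$ large. Let $\rho=3(1+\varepsilon)$ and $L=12\lceil432/\varepsilon\rceil$. Then $1/\varepsilon\le L=O(1/\varepsilon)$ and $1-\alpha\le1/(8L)$.

Let $K$ be the largest integer with $\rho^K\le\sigma\varepsilon^6X$. The hypotheses give $1\le K\le\log X$, and so $(1+\varepsilon)^K\le X^\varepsilon$. Let $q\ge0$ be the largest integer with $3^q(1+\varepsilon)^K\le\sigma\varepsilon^5n$, or let $q=0$ if there is none.

Apply Theorem 3 with these values. Its network satisfies

$$M\le9+9\sigma\varepsilon^5n+6\log X,\qquad(1-\alpha)\sum_a\frac1{\phi_a}\le\frac{12(1-\alpha)}{\varepsilon}\max\big(\sigma\varepsilon^5n,\rho^K\big)\le12\sigma\varepsilon^5n.$$

The graph of Theorem 4 then has $O(\sigma+1/C)\,n$ vertices, and $\Delta(\mathcal G)=O(\sigma+1/C)\,\Delta$. Both implied constants are absolute, so these quantities are at most $n$ and $\Delta$ respectively. By maximality of $q$ and $K$, the number of iterations is at least

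$$L\,3^q\,3^K\ \ge\ \frac1\varepsilon\cdot\frac{\sigma\varepsilon^5n}{3X^\varepsilon}\cdot\frac{\sigma\varepsilon^6X}{6X^\varepsilon}\ =\ \frac{\sigma^2}{18}\,\varepsilon^{10}\,nX^{1-2\varepsilon}.\qquad\square$$

We close with the scope of these results. The randomized algorithm of [1] ends with a deterministic phase, and Theorem 1 bounds that phase when its linear systems are solved exactly. Theorem 2 uses weighted graphs and a chosen initial partition, so it is consistent with the early termination observed from random starts. Its constant $C$ is large, and it gives no information at the value $\alpha=0.9$ used in the experiments of [1]. For fixed $\alpha$ near $1$, the exact exponent of $n$ lies between $2-O(1-\alpha)$ and $2$, and determining it remains open.
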